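\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\KL}{\operatorname{KL}}

\title{Unequal Witnesses:\\ Label-Free Identifiability of Reliabilities\\ When Experts Share Their Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two experts may agree because both are right, or because the same wrong answer attracts both. Rozza et al.\ (2026) prove that reliabilities are identifiable without labels when errors are uniform over a known set of $K\ge3$ options and three experts differ from the chance level $1/K$. We remove the uniform errors and the known support. Each question may have its own unknown distribution of wrong answers, shared by the experts, on a possibly infinite answer space. We observe only who agrees with whom. Unless all questions are effectively binary, the reliabilities are identifiable once three of them differ from $c$ for every $c$. With three samples each, two unequal experts suffice. From five answers per question onwards there is a closed-form estimator, whose sample complexity is minimax optimal up to a factor logarithmic in the number of answers. We then allow unknown question difficulty, symmetric dependence and selection on the number of observed candidates. The same condition is necessary and sufficient to guarantee identification of the log-odds weights up to a common offset. With at least three skill levels it also identifies the Bayes-optimal verdict, and the whole posterior except under unanimity and total disagreement.
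\end{abstract}

\section{Introduction}

Agreement between language models is evidence about their accuracy only if we know how often they would agree on a mistake. Some questions have one tempting wrong answer, while others have hundreds of equally unlikely ones. Without labels, it is not obvious that a reliable pool can be told apart from a pool that keeps falling into the same traps.

The usual solution is to fix the distribution of mistakes in advance. Rozza et al.~\cite{rozza} work with the one-coin Dawid--Skene model. Expert $e$ is right with a question-independent probability $\pi_e$ and otherwise picks uniformly among $K-1$ alternatives, independently of the other experts. Their Proposition~1 states that $\pi$ is identifiable on a task-defined support if $K\ge3$ and three experts have $\pi_e\ne1/K$. Their experiments show why more is needed. Pairs of wrong experts coincide $10$ to $12$ percentage points more often than chance predicts. Moreover, most of their gain over the best expert comes from GSM8K, which has no finite list of options.

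We use differences in skill in place of knowledge about mistakes. Suppose that a stronger and a weaker expert disagree. If both are wrong and they share an error distribution, their two answers are equally likely to appear in either order. Any asymmetry must therefore involve the true answer. Two asymmetric disagreements that have exactly one answer in common must have the truth in common. This gives a signed statistic whose expectation vanishes at every wrong answer, and which can be used in place of a gold label.

We make three contributions. (1)~We identify the reliabilities under an arbitrary, question-specific distribution of wrong answers (Theorem~\ref{thm:main}). The theorem contains the proposition of \cite{rozza} as a special case, and with repeated sampling it gives an exact characterisation (Corollary~\ref{cor:exact}). (2)~In a larger model, with question-dependent reliabilities and without conditional independence, we characterise the skill vectors for which the weights are guaranteed to be identifiable. We then identify the posterior and give sharp bounds on the accuracies (Theorem~\ref{thm:general}). (3)~We give finite-sample upper and lower bounds that do not depend on the answer space (Theorem~\ref{thm:rate}). No result assumes that any expert, or the majority, is better than chance.

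\section{Related work}

\paragraph{Fixed error distributions.}
The model of Dawid and Skene~\cite{ds} is a latent class model. Under rank conditions, three conditionally independent experts identify it up to a relabelling of the classes~\cite{amr}. Provable estimators use spectral methods~\cite{zhang}, pairwise co-occurrences~\cite{ibrahim} or rank-one completion~\cite{ma}. For two classes, Bonald and Combes~\cite{bc} prove identifiability from three informative workers and a positive mean skill, and give minimax bounds. Hanada and Futami~\cite{hanada} use three informative annotators and one known sign. The closest result to ours is that of \cite{rozza}, where a third moment removes the sign assumption for $K\ge3$. In all these results the error distribution is the same for all questions with a given true answer. Egami and Shin~\cite{egami} let it vary with observed characteristics of the input. Ours varies with the question, and no characteristic of the question is observed.

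\paragraph{Shared mistakes.}
Correlated errors are well documented in panels of language models~\cite{kohli}, and they bias Dawid--Skene estimates~\cite{mohammadi}. They have been modelled by a Chinese restaurant process over open-ended answers~\cite{lin}, by Ising models~\cite{ising} and by a latent \emph{lure}~\cite{rozza}, a term we borrow. The identifiability result of \cite{rozza} does not cover their lure extension. Jeong and Chung~\cite{jeong} prove recovery guarantees with one confusing answer per task, but the number of workers grows and the truth must be the more likely of the two answers. We know of no earlier identifiability theorem for a fixed pool with an unrestricted, question-specific distribution of wrong answers.

\paragraph{Question difficulty.}
Difficulty has long been modelled without an answer key~\cite{kb,glad}. Wullschleger et al.~\cite{irt} fit unsupervised Rasch-type models and point out that the binary versions are not identifiable, because of a label flip. Our larger model adapts the extended Rasch model~\cite{tjur,ch}, which replaces the distribution of the latent trait by a free function of the total score. Eliminating that function by comparing permuted response patterns is also a classical idea. There, however, one observes which responses are correct, and here one does not.

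\paragraph{Contrasting models.}
Contrastive decoding~\cite{cd} uses the difference between a strong and a weak model to suppress failures they share. Our statistic has a similar motivation, but it uses only final answers and its cancellation is exact.

\section{Method}

Section~\ref{sec:why} shows what goes wrong when errors are not uniform. Section~\ref{sec:model} defines the model, and Section~\ref{sec:signed} constructs the signed label. Section~\ref{sec:general} extends both to varying difficulty and dependent answers.

\subsection{What a pool of equals cannot reveal}
\label{sec:why}

Suppose that on every question all experts answer independently, with probabilities $\frac12,\frac14,\frac14$ over three randomly ordered options. They may have reliability $\frac12$ and uniform errors. They may equally have reliability $\frac14$, with a lure that takes two thirds of their errors. A formula that assumes uniform errors returns $\frac12$ in both cases, and no amount of unlabelled data separates them. Once the errors are unknown, some inequality between the experts is needed.

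\subsection{A generative model with unknown lures}
\label{sec:model}

A random question $q$ has a true answer $z=z(q)$ and receives answers $a_1,\dots,a_N$ from an unknown countable set. We call each index $i\in[N]$ a \emph{slot}. An expert sampled $n$ times occupies $n$ slots. We observe only the partition $\Lambda$ of $[N]$ into blocks of equal answers.

In the \emph{lure model}, each question has a probability distribution $D_q$ with $D_q(z)=0$. Given $q$, the answers are independent and
\begin{equation}
P(a_i=v\mid q)=\pi_i\,\ind\{v=z\}+(1-\pi_i)\,D_q(v),\qquad \pi\in[0,1]^N.
\label{eq:lure}
\end{equation}
The law of $(z,D_q)$ is unrestricted, so a wrong answer may be more popular than the truth on every question. Put
\[
m_r=\E\sum_v D_q(v)^r .
\]
We have $m_2=1$ exactly when $D_q$ is almost surely a point mass, so that all questions are effectively binary. Uniform errors on $K$ options give $m_2=1/(K-1)$ and $m_3=m_2^2$. Thus $m_2<1$ generalises $K\ge3$.

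\paragraph{Identifiability.}
A quantity is \emph{identifiable} at a parameter if it takes the same value at every parameter of the model that gives the same law of $\Lambda$. The competing parameter, which we mark with primes, need not satisfy the hypotheses of our theorems.

\paragraph{The condition.}
We call $x\in\R^N$ \emph{spread} if, for every real $c$, at least three coordinates of $x$ differ from $c$. Equivalently, no value occurs more than $N-3$ times. This forces $N\ge4$. It holds if there are four distinct values, or two values that occur at least three times each. The hypothesis of \cite{rozza} is this requirement at the single value $c=1/K$.

\subsection{A signed substitute for the gold label}
\label{sec:signed}

Let $J=(i,i';j,j')$ be four distinct slots, arranged in two pairs. Define
\begin{align*}
\phi_{ii'}(v,u)&=\ind\{a_i=v,\ a_{i'}=u\}-\ind\{a_i=u,\ a_{i'}=v\},\\
W_J(v)&=\sum_{u\ne u'}\phi_{ii'}(v,u)\,\phi_{jj'}(v,u'),
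\qquad\qquad \sigma_J=\sum_v W_J(v).
\end{align*}
So $W_J(v)\ne0$ exactly when each pair gives the answer $v$ once and the two remaining answers differ. At most one $v$ has this property, and we call it the \emph{common answer}. Its sign $W_J(v)$ is $+1$ if it comes from $\{i,j\}$ or $\{i',j'\}$, and $-1$ otherwise. For any slot $k$, both $\sigma_J$ and $W_J(a_k)$ are functions of $\Lambda$ with values in $\{-1,0,1\}$. For $x\in\R^N$ write
\[
\Delta_J(x)=(x_i-x_{i'})(x_j-x_{j'}).
\]

\begin{proposition}[Wrong answers cancel]
\label{prop:signed}
In the lure model,
\[
\E[W_J(v)\mid q]=\ind\{v=z\}\,\Delta_J(\pi)\Big(1-\sum_uD_q(u)^2\Big).
\]
Consequently, for every slot $k\notin J$,
\begin{equation}
\E\,\sigma_J=(1-m_2)\,\Delta_J(\pi),\qquad \E\,W_J(a_k)=\pi_k\,\E\,\sigma_J .
\label{eq:signed}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:lure},
\[
\E[\phi_{ii'}(v,u)\mid q]=(\pi_i-\pi_{i'})\big(\ind\{v=z\}D_q(u)-\ind\{u=z\}D_q(v)\big).
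\]
The two pairs are independent given $q$. If $v\ne z$, a nonzero term of $\E[W_J(v)\mid q]$ needs $u=u'=z$, which the sum excludes. If $v=z$, the sum is $\Delta_J(\pi)\sum_{u\ne u'}D_q(u)D_q(u')$. This proves the first formula, and summing over $v$ gives $\E\sigma_J$. Finally, $a_k$ is independent of $W_J$ given $q$, so
\[
\E[W_J(a_k)\mid q]=\sum_vP(a_k=v\mid q)\,\E[W_J(v)\mid q]=\pi_k\,\E[\sigma_J\mid q].\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:pairs}
The second identity in \eqref{eq:signed} needs a shared error distribution only within each pair. The two pairs and the slot $k$ may use three different distributions. The proof is unchanged, except that $D_q(u)D_q(u')$ becomes the product of the two pairs' distributions.
\end{remark}

\subsection{Difficulty, dependence and selection}
\label{sec:general}

Let $S=\{i:a_i=z\}$ be the unobserved set of correct slots. It is either a block of $\Lambda$ or empty. The \emph{shape} $\sh\lambda$ of a partition $\lambda$ is the multiset of its block sizes. For $o\in(0,\infty)^N$ write $o^B=\prod_{i\in B}o_i$. The \emph{extended model} consists of all laws of the form
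\begin{equation}
P(\Lambda=\lambda,\ S=B)=o^B\,g(|B|,\sh\lambda),\qquad B\in\lambda\cup\{\emptyset\},
\label{eq:ext}
\end{equation}
where $g\ge0$ is arbitrary, subject to the total mass being one. The \emph{weights} are $\log o_i$. A common factor in $o$ can be absorbed into $g$, so the weights are defined only up to a common offset.

The main example gives each question an easiness $d_q\in(0,\infty)$, arbitrarily related to $(z,D_q)$, and takes conditionally independent answers with
\begin{equation}
P(a_i=v\mid q)=\frac{o_id_q\,\ind\{v=z\}+D_q(v)}{1+o_id_q}.
\label{eq:rasch}
\end{equation}
Given $q$, the probability of $(\lambda,B)$ is $o^Bd_q^{|B|}\prod_i(1+o_id_q)^{-1}$ times the probability that independent draws from $D_q$ produce the blocks other than $B$. The last factor depends only on the sizes of those blocks, so averaging over $q$ gives \eqref{eq:ext}. The case $d_q=1$ is the lure model with $\pi\in(0,1)^N$.

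Since $g$ is free, \eqref{eq:ext} also allows any further interaction that is symmetric in the slots. The model is closed under conditioning on events determined by $|S|$ and $\sh\Lambda$. Examples are discarding unanimous questions, fixing the number of observed candidates and requiring the truth to be among them. As noted in \cite{rozza}, conditioning on the observed candidates destroys conditional independence.

Two consequences of \eqref{eq:ext} will be used. First, permuting the slots leaves $P(\Lambda=\lambda,S=B)/o^B$ unchanged. Applying this to the permutations of a set $T\subseteq[N]$ shows that
\begin{equation}
P(S\cap T=C,\ a_x\ne a_y)=o^C\,G_T(|C|)
\label{eq:G}
\end{equation}
for all $C\subset T$ and distinct $x,y\in T\setminus C$, where $G_T$ depends on $(C,x,y)$ only through $|C|$. Second, permuting the slots preserves positivity. Hence $G_T(b)>0$ whenever, with positive probability, at least $b$ slots are right, at least $|T|-b$ are wrong, and the wrong answers are not all equal.

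\begin{proposition}[Cancellation without independence]
\label{prop:ext}
Let $T$ be the disjoint union of the four slots of $J$ and two sets $I,L$. Put
\[
Y_J(I,L)=\sum_vW_J(v)\,\ind\{a_k=v\text{ for all }k\in I,\ \ a_l\ne v\text{ for all }l\in L\}.
\]
This is a function of $\Lambda$, and in the extended model
\[
\E\,Y_J(I,L)=\Delta_J(o)\,o^I\,G_T(|I|+2).
\]
\end{proposition}

\begin{proof}
Consider the outcomes $(\Lambda,S)$ for which $Y_J(I,L)\ne0$ and the common answer is wrong. The other two answers in $J$ differ, so at most one of them is right. Hence at least one pair consists of two wrong slots. Swap $i$ with $i'$ if both are wrong, and otherwise swap $j$ with $j'$. This fixes $S$ and the shape, so it is an involution that preserves probability. It reverses the sign of $Y_J(I,L)$. These outcomes therefore contribute zero.

Now let the common answer be right and come from $x\in\{i,i'\}$ and $y\in\{j,j'\}$, whose partners are $\bar x$ and $\bar y$. The contributing event is exactly $\{S\cap T=\{x,y\}\cup I,\ a_{\bar x}\ne a_{\bar y}\}$. By \eqref{eq:G} its probability is $o_xo_yo^IG_T(|I|+2)$. The signed sum over the four choices of $(x,y)$ gives the claim.
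\end{proof}

\section{Results}

Section~\ref{sec:res1} treats the lure model and Section~\ref{sec:res2} the extended model. Section~\ref{sec:res3} counts the questions needed. The longer proofs are in Appendices~\ref{app:lemmas}--\ref{app:rate}.

\subsection{Reliabilities}
\label{sec:res1}

\begin{theorem}[Label-free identifiability under unknown lures]
\label{thm:main}
Consider the lure model with $m_2<1$.
\begin{enumerate}
\item[(a)] If $\pi$ is spread, it is identifiable. If also $N\ge5$, then for every slot $k$ there is a quadruple $J\not\ni k$ with $\E\sigma_J\ne0$, and every such quadruple gives
\begin{equation}
\pi_k=\frac{\E\,W_J(a_k)}{\E\,\sigma_J}.
\label{eq:formula}
\end{equation}
\item[(b)] Suppose that $m_2$ and $m_3$ are known, and put $s_i=(1+m_2)\pi_i-m_2$. Then $\pi$, spread or not, is identifiable if three distinct slots satisfy
\[
s_is_js_k\ne0\quad\text{and}\quad(1-m_3)\,s_is_js_k\ne(m_3-m_2^2)(s_i+s_j+s_k).
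\]
\end{enumerate}
\end{theorem}

Part (a) is the main statement: it uses no information about the errors or the answer space. Part (b) shows where the earlier result sits. For uniform errors, $m_3=m_2^2$ and $s_i=(K\pi_i-1)/(K-1)$, so its condition says that three reliabilities differ from $1/K$. Drawing one answer from each expert's empirical distribution then recovers Proposition~1 of \cite{rozza}.

\begin{corollary}[Repeated sampling]
\label{cor:exact}
In the lure model, let each expert be sampled at least three times, and let $\pi\ne0$. Then $\pi$ is identifiable if and only if $m_2<1$ and the experts are not all equally reliable.
\end{corollary}

\begin{proof}
If the experts are not all equal, then for each $c$ some expert supplies three slots with $\pi_i\ne c$. Theorem~\ref{thm:main}(a) gives sufficiency.

If all $\pi_i$ equal $c>0$, adjoin a new answer and declare it true. Then $\pi'=0$ and $D_q'(v)=c\,\ind\{v=z\}+(1-c)D_q(v)$ give the same answers. If $\pi$ is not constant and $m_2=1$, exchange the truth with the single wrong answer. This gives the same answers with $\pi'=1-\pi\ne\pi$.
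\end{proof}

\subsection{Weights, posterior and verdict}
\label{sec:res2}

The extended model needs its own version of $K\ge3$. Let $r_b$ be the probability that $|S|=b$ and $\Lambda$ has at least three blocks. We call the law \emph{rich} if
\begin{itemize}
\item for $N\ge6$: $r_b>0$ for some $b$ with $3\le b\le N-3$;
\item for $N=5$: $r_2>0$ and $r_3>0$;
\item for $N=4$: $r_2>0$ and $P(|S|=3)>0$.
\end{itemize}
For $N=3$ we impose no condition. Every law of the form \eqref{eq:rasch} with $m_2<1$ is rich.

Call a partition \emph{contested} if it has more than one block and fewer than $N$ blocks. Let $p_1$ and $p_N$ be the probabilities that $\Lambda$ has one block and $N$ blocks, respectively.

\begin{theorem}[Identifiability in the extended model]
\label{thm:general}
Let $N\ge3$ and $o\in(0,\infty)^N$.
\begin{enumerate}
\item[(a)] The ratios $o_k/o_l$ are all identifiable at every rich law with this $o$ if and only if $o$ is spread.
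\item[(b)] Let $o$ be spread and the law rich. Then $P(\Lambda=\lambda,S=B)$ is identifiable for every contested $\lambda$ and every $B$. The only possible exception is the shape $(N-1,1)$ when $o$ takes just two values.
\item[(c)] Suppose in addition that $o$ takes at least three values. Then $A_i=P(a_i=z,\ \Lambda\text{ contested})$ is identifiable. The accuracy vectors compatible with the law of $\Lambda$ are exactly those of the form
\[
P(a_i=z)=A_i+x+y\,\frac{o_i}{\sum_jo_j}\quad(i\in[N]),\qquad 0\le x\le p_1,\quad 0\le y\le p_N .
\]
Moreover, the law of $\Lambda$ determines a rule that is Bayes-optimal, under every compatible parameter, among rules that see $\Lambda$ and return one of the given answers.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:ext}, the optimal rule returns the block $B$ that maximises
\[
\sum_{i\in B}\log o_i+\log g(|B|,\sh\lambda).
\]
The log-odds vote of \cite{rozza} has this form, with the second term set to $|B|\log m$, where $m+1$ is the number of candidates. Under the hypotheses of part (c), that term need not be assumed. On contested questions the unlabelled data determine it, together with the probability that nobody is right.
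\end{remark}

\subsection{The number of questions}
\label{sec:res3}

Return to the lure model with $N\ge5$, and define
\[
\Gamma=(1-m_2)\,\min_k\ \max_{J\not\ni k}|\Delta_J(\pi)| .
\]
This is positive under the hypotheses of Theorem~\ref{thm:main}(a). Let $\widehat\E$ denote the average over $M$ independent questions. For each $k$, choose $J\not\ni k$ to maximise $|\widehat\E\sigma_J|$, and set $\hat\pi_k=\widehat\E W_J(a_k)/\widehat\E\sigma_J$, or $\hat\pi_k=0$ if the denominator vanishes. The estimator needs no initialisation or tuning.

\begin{theorem}[Sample complexity]
\label{thm:rate}
Let $N\ge5$, $\gamma>0$ and $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\Gamma\ge\gamma$ and $M\ge8(\gamma\varepsilon)^{-2}\log(4N^5/\delta)$, then $\|\hat\pi-\pi\|_\infty\le\varepsilon$ with probability at least $1-\delta$.
\item[(b)] Let $\gamma\le1/1152$, $\varepsilon\le1/18$ and $\delta<1/4$. Any estimator with this guarantee for all parameters with $\Gamma\ge\gamma$ needs $M\ge(2592\,\gamma\varepsilon)^{-2}\log\frac1{4\delta}$. This holds even if it sees the answers themselves and knows that errors are uniform on three options.
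\end{enumerate}
\end{theorem}

Over the class $\Gamma\ge\gamma$, not knowing the errors therefore costs at most a factor of order $\log N$, for $\delta\le1/8$. This is a worst-case statement, and particular pools can become much harder. For two experts with at least three samples each and a reliability gap $h$, we have $\Gamma=(1-m_2)h^2$, so part (a) asks for order $h^{-4}$ questions. The next result shows that this exponent is unavoidable even when the experts are far from chance.

\begin{proposition}[Nearly equal experts]
\label{prop:near}
For $t\in[0,1/6]^N$ there are two lure models on three options, both with $m_2\le5/9$, whose reliabilities are $\pi_i=\frac12+t_i$ and $\pi_i'=\frac14-\frac32t_i$ and whose answer laws satisfy $\KL(P'\|P)\le72\|t\|_2^4$. Telling them apart with both error probabilities at most $\delta<1/4$ needs $M\ge\log\frac{1}{4\delta}\big/(72\|t\|_2^4)$.
\end{proposition}

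\section{Conclusion}

Reliabilities can be recovered without labels and without knowing the distribution of mistakes, provided the experts share that distribution and differ enough in skill. The requirement that three reliabilities differ from chance becomes the requirement that three differ from every level. When difficulty and symmetric dependence are also unrestricted, the same condition identifies the weights. With three skill levels it identifies the optimal verdict too, and the only remaining uncertainty about accuracy comes from questions on which all answers agree or all differ.

\section{AI usage}

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

\section*{Limitations}

The results are theoretical, and we report no experiments. Apart from Remark~\ref{rem:pairs}, the experts must differ only in skill. The models exclude one particular expert copying another, and expert-specific preferences among wrong answers. In \eqref{eq:rasch}, difficulty shifts all log-odds by the same amount. The finite-sample bound covers only the lure model with $N\ge5$, and it is large when the skill gaps are small. We make no claim about the convergence of EM.

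\appendix

\section{Two elementary lemmas}
\label{app:lemmas}

\begin{lemma}
\label{lem:pairs}
Suppose that among $r\ge4$ coordinates of $x$ no value occurs more than $r-2$ times. Then these coordinates contain a quadruple $J$ with $\Delta_J(x)\ne0$.
\end{lemma}

\begin{proof}
Sort them as $x_1\le\dots\le x_r$. The hypothesis gives $x_1<x_{r-1}$ and $x_2<x_r$. Take $J=(1,r-1;2,r)$.
\end{proof}

The second lemma uses the classical triad and tetrad identities of one-factor analysis.

\begin{lemma}
\label{lem:tetrad}
(i) If $y\in\R^N$ has at least three nonzero coordinates, the products $y_iy_j$ with $i\ne j$ determine $y$ up to a global sign.

(ii) Let $y\in\R^4$ have distinct coordinates, and let $y'\in\R^4$ and $\kappa,\kappa'\in\R$. If $\kappa+y_iy_j=\kappa'+y_i'y_j'$ for all $i\ne j$, then $\kappa'=\kappa$ and $y'=\pm y$.
\end{lemma}

\begin{proof}
(i) If $y_1y_2y_3\ne0$, then $y_1^2=(y_1y_2)(y_1y_3)/(y_2y_3)$, and $y_l=(y_1y_l)/y_1$ for $l\ne1$.

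(ii) Let $Q_{ij}$ be the common value. Both $\kappa$ and $\kappa'$ solve
\[
(Q_{12}-X)(Q_{34}-X)=(Q_{13}-X)(Q_{24}-X).
\]
The quadratic terms cancel. Up to sign, the coefficient of $X$ is
\[
Q_{12}+Q_{34}-Q_{13}-Q_{24}=(y_1-y_4)(y_2-y_3)\ne0 .
\]
Hence $\kappa'=\kappa$. At most one coordinate of $y$ is zero, so (i) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a), $N\ge5$.}
Fix $k$. Among the other $N-1$ slots no value of $\pi$ occurs more than $N-3$ times. Lemma~\ref{lem:pairs} gives $J\not\ni k$ with $\Delta_J(\pi)\ne0$, so $\E\sigma_J\ne0$ by \eqref{eq:signed}. The second identity in \eqref{eq:signed} gives \eqref{eq:formula}. That identity also holds for any competing parameter, with the same two expectations. Hence $\pi_k'=\pi_k$.

\paragraph{Agreement moments.}
For the remaining cases, put $s_i=(1+m_2)\pi_i-m_2$. Then $\pi_i=(m_2+s_i)/(1+m_2)$ and $1-\pi_i=(1-s_i)/(1+m_2)$. A set of $r$ slots is unanimous with probability $\prod\pi_i+m_r\prod(1-\pi_i)$, the products being over that set. Expanding gives
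\begin{align}
(1+m_2)\,P(a_i=a_j)&=m_2+s_is_j,\label{eq:pair}\\
(1+m_2)^3P(a_i=a_j=a_k)&=(m_2^3+m_3)+(m_2^2-m_3)e_1+(m_2+m_3)e_2+(1-m_3)e_3,\label{eq:triple}
\end{align}
where $e_1,e_2,e_3$ are the elementary symmetric polynomials in $s_i,s_j,s_k$. These extend the second- and third-order moment identities of \cite{rozza}.

\paragraph{Part (a), $N=4$.}
The four $s_i$ are distinct. Apply Lemma~\ref{lem:tetrad}(ii) to \eqref{eq:pair}, with $\kappa=m_2/(1+m_2)$ and $y=s/\sqrt{1+m_2}$. It shows that a competitor has $m_2'=m_2$ and $s'=\pm s$.

Suppose $s'=-s$. Subtracting the two versions of \eqref{eq:triple} gives one linear relation among $1,e_1,e_2,e_3$ that holds for all four triples. Its coefficient of $e_3$ is $2-m_3-m_3'$, which is positive because $m_3\le m_2<1$ and $m_3'\le1$.

The four vectors $(1,e_1,e_2,e_3)$ are the coefficient vectors of the polynomials $\prod_{i\ne l}(X+s_i)$, $l=1,\dots,4$. Evaluating at $-s_1,\dots,-s_4$ shows that these polynomials are linearly independent. The vectors therefore span $\R^4$ and satisfy no nontrivial common relation. This contradiction gives $s'=s$, and so $\pi'=\pi$.

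\paragraph{Part (b).}
Now $m_2'=m_2$ and $m_3'=m_3$ by assumption. Equation \eqref{eq:pair} and Lemma~\ref{lem:tetrad}(i) give $s'=\pm s$. For the given triple, replacing $s$ by $-s$ changes the right side of \eqref{eq:triple} by $-2[(m_2^2-m_3)e_1+(1-m_3)e_3]$. This is nonzero by hypothesis, so $s'=s$. \qed

\section{Proof of Theorem~\ref{thm:general}}

Write $O=\prod_io_i$. Summing \eqref{eq:ext} over $B$ gives, for a partition $\lambda$ of shape $\mu$,
\begin{equation}
P(\Lambda=\lambda)=g(0,\mu)+\sum_{B\in\lambda}o^Bg(|B|,\mu).
\label{eq:obs}
\end{equation}

\subsection{Part (a): sufficiency}

Let $o$ be spread and the law rich.

\paragraph{Six or more slots.}
Call two distinct slots $k,l$ \emph{linked} if no value of $o$ occurs more than $N-4$ times among the other slots. For such a pair, Lemma~\ref{lem:pairs} gives $J$ avoiding $k$ and $l$ with $\Delta_J(o)\ne0$. Let $T=J\cup\{k,l\}$. Richness and the positivity criterion after \eqref{eq:G} give $G_T(3)>0$. By Proposition~\ref{prop:ext}, both expectations in
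\[
\frac{o_k}{o_l}=\frac{\E\,Y_J(\{k\},\{l\})}{\E\,Y_J(\{l\},\{k\})}
\]
are nonzero, and the equality holds. A competitor has the same nonzero expectations and also obeys Proposition~\ref{prop:ext}, so it has the same ratio.

It remains to show that the links connect all slots. Let $k$ carry a most frequent value. That value occurs at most $N-4$ times outside $k$. Every other value occurs at most $\lfloor N/2\rfloor$ times, which is at most $N-4$ when $N\ge7$. When $N=6$, every other value occurs at most twice, unless $o$ takes two values three times each. Outside that case, $k$ is linked to every other slot. In that case, any two slots with different values are linked. The graph of links is connected either way.

\paragraph{Five slots.}
No value occurs more than twice. For each $k$, Lemma~\ref{lem:pairs} arranges the other four slots into a quadruple $J$ with $\Delta_J(o)\ne0$. With $T=[5]$, richness gives $G_T(2)>0$ and $G_T(3)>0$. By Proposition~\ref{prop:ext},
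\[
\frac{\E\,Y_J(\{k\},\emptyset)}{\E\,Y_J(\emptyset,\{k\})}=o_k\,\frac{G_T(3)}{G_T(2)},
\]
and both expectations are nonzero. The last factor does not depend on $k$. The same identity holds for a competitor, so $o'$ is proportional to $o$.

\paragraph{Four slots.}
The $o_i$ are distinct. Write $g_b=g(b,(2,1,1))$ and $h_b=g(b,(3,1))$. Richness says that $g_2>0$ and $h_3>0$. Proposition~\ref{prop:ext} with $I=L=\emptyset$ gives $\E\sigma_J=\Delta_J(o)g_2\ne0$. A competitor therefore also has $g_2'>0$.

By \eqref{eq:obs}, the partition whose only non-singleton block is $\{i,j\}$ has probability
\[
g_0+g_2o_io_j+g_1\Big(\sum_lo_l-o_i-o_j\Big)=\kappa+y_iy_j,
\qquad y_i=\sqrt{g_2}\,\Big(o_i-\frac{g_1}{g_2}\Big),
\]
where $\kappa$ does not depend on $i,j$. Lemma~\ref{lem:tetrad}(ii) gives $y'=\pm y$. Hence $o_i'=\alpha o_i+\beta$ for some constants $\alpha\ne0$ and $\beta$.

The partition of shape $(3,1)$ with singleton $\{l\}$ has probability $h_0+h_1o_l+h_3O/o_l$. Equate this with its primed version and multiply by $o_lo_l'$. It follows that
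\[
X(\alpha X+\beta)\big[h_0-h_0'+h_1X-h_1'(\alpha X+\beta)\big]+h_3O(\alpha X+\beta)-h_3'O'X
\]
vanishes at $X=o_1,\dots,o_4$. This polynomial has degree at most three, so it is zero. Its value at $0$ is $h_3O\beta$. Hence $\beta=0$ and $o'=\alpha o$.

\subsection{Part (a): necessity}

Suppose $o$ is not spread. After reordering, $o_3=\dots=o_N=c$ for some $c>0$. Take uniform errors on three options, with $\pi_i/(1-\pi_i)=o_i/(2c)$. This is \eqref{eq:rasch} with $d_q=1/(2c)$, and it is rich.

Put $s_i=(3\pi_i-1)/2$, so that $s_i\in(-\frac12,1)$ and $s_i=0$ for $i\ge3$. The slots $i\ge3$ answer uniformly and independently of the first two. The law of $\Lambda$ thus depends only on $P(a_1=a_2)$, and so by \eqref{eq:pair} only on $s_1s_2$.

There is a different pair in $(-\frac12,1)^2$ with the same product. If $(s_1,s_2)\ne(0,0)$, take $(\theta s_1,s_2/\theta)$ with $\theta\ne1$ close to $1$. Otherwise take $(\frac12,0)$. This keeps the law of $\Lambda$ but changes $o_1/o_3$ or $o_2/o_3$.

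\subsection{Part (b)}

By part (a) we may rescale the competitor so that $o'=o$. Fix a contested shape $\mu$. Put $\xi_b=g'(b,\mu)-g(b,\mu)$ for $b=0$ and for each block size $b$ of $\mu$. By \eqref{eq:obs},
\[
f(\lambda):=\xi_0+\sum_{B\in\lambda}\xi_{|B|}\,o^B=0
\]
for every $\lambda$ of shape $\mu$. We must show that every $\xi_b$ is zero. By Lemma~\ref{lem:pairs}, fix $J=(i,i';j,j')$ with $\Delta_J(o)\ne0$. Let $\tau$ swap $i$ and $i'$, and let $\tau'$ swap $j$ and $j'$.

\paragraph{At least three blocks.}
Let $b\ge2$ be a block size. Choose $\lambda$ of shape $\mu$ with $i,j$ in a block $B$ of size $b$, and with $i'$ and $j'$ in two different other blocks. Every block except $B$ is untouched by at least one of the swaps, so its terms cancel in the mixed difference:
\[
0=f(\lambda)-f(\tau\lambda)-f(\tau'\lambda)+f(\tau\tau'\lambda)=\xi_b\,\Delta_J(o)\,o^{B\setminus\{i,j\}}.
\]
Thus $\xi_b=0$ for all block sizes $b\ge2$. If $\mu$ has singletons, choose $\lambda$ with $i$ a singleton and $i'$ in a larger block, which exists because $\mu$ is contested. Then $0=f(\lambda)-f(\tau\lambda)=\xi_1(o_i-o_{i'})$, so $\xi_1=0$. Finally $\xi_0=f(\lambda)=0$.

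\paragraph{Two blocks.}
Let the sizes be $b\le N-b$. For every set $B$ of size $b$, the number $X=o^B$ satisfies
\[
\xi_bX^2+\xi_0X+\xi_{N-b}O=0 .
\]
It suffices to find three different values of $o^B$. If $b\ge2$, fix $b-2$ slots outside $J$ and add one slot from each pair of $J$. Choosing both smaller values, one smaller and one larger, or both larger values gives three different products. If $b=1$, there are three values of $o^B$ whenever $o$ takes at least three values. A spread vector is not constant, so only the stated exception remains.

\subsection{Part (c)}

Part (b) identifies $A_i$. Two partitions are not contested. The one-block partition contributes $x=O\,g(N,(N))$ to every accuracy. The all-singleton partition contributes $o_i\,g(1,(1,\dots,1))$ to the accuracy of slot $i$. Writing $y=g(1,(1,\dots,1))\sum_jo_j$ gives the displayed formula.

By \eqref{eq:obs}, the only constraints that the law of $\Lambda$ places on $g$ at these two shapes are
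\[
g(0,(N))+x=p_1,\qquad g(0,(1,\dots,1))+y=p_N .
\]
Since $g$ is otherwise only required to be non-negative, the attainable pairs $(x,y)$ are exactly those in $[0,p_1]\times[0,p_N]$.

For the verdict, on a contested partition return a block of largest posterior probability, which is identified by part (b). Under unanimity there is only one answer to return. If all answers differ, the posterior probability that slot $i$ is right is proportional to $o_i$. A slot with the largest $o_i$ is then optimal for every value of $y$. \qed

\section{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:near}}
\label{app:rate}

We use two standard inequalities~\cite[Chapter~2]{tsybakov}. The first is $\KL\le\log(1+\chi^2)\le\chi^2$. The second is the Bretagnolle--Huber inequality: the two error probabilities of any test between $P^{\otimes M}$ and $P'^{\otimes M}$ sum to at least $\frac12e^{-M\KL(P'\|P)}$. If both are at most $\delta$, then
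\begin{equation}
M\,\KL(P'\|P)\ge\log\frac1{4\delta}.
\label{eq:bh}
\end{equation}

\paragraph{Theorem~\ref{thm:rate}(a).}
For $k\notin J$ put $Z_{J,k}=W_J(a_k)-\pi_k\sigma_J$. Since $W_J(a_k)$ equals $0$ or $\sigma_J$, this variable lies in $[-1,1]$. It has mean zero by \eqref{eq:signed}. There are at most $2N^5$ variables $\sigma_J$ and $Z_{J,k}$ in total.

Let $\eta=\gamma\varepsilon/2$. By Hoeffding's inequality and a union bound, all their sample means are within $\eta$ of their expectations, except with probability at most $4N^5e^{-M\eta^2/2}\le\delta$. On that event, the quadruple chosen for $k$ has $|\widehat\E\sigma_J|\ge\Gamma-\eta\ge\gamma/2$. Therefore
\[
|\hat\pi_k-\pi_k|=\frac{|\widehat\E Z_{J,k}|}{|\widehat\E\sigma_J|}\le\frac{2\eta}{\gamma}=\varepsilon .
\]

\paragraph{Theorem~\ref{thm:rate}(b).}
We adapt the binary two-point construction of Bonald and Combes~\cite{bc}. Take three options, a uniform true answer and uniform errors. Then $m_2=\frac12$ and $\pi_i=(1+2s_i)/3$. Put $t=\sqrt{9\gamma/2}\le\frac1{16}$ and $\theta=(1-9\varepsilon)^{-1}\le2$, and compare
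\[
s=\Big(\frac12,\ t,\ t,\ 0,\dots,0\Big),\qquad
s'=\Big(\frac1{2\theta},\ \theta t,\ \theta t,\ 0,\dots,0\Big).
\]
Both vectors are spread, because $N\ge5$. Within each, unequal coordinates differ by at least $t$. By Lemma~\ref{lem:pairs}, both have $\Gamma\ge\frac12(2t/3)^2=\gamma$. Also $\pi_1-\pi_1'=3\varepsilon$, so an estimator with the stated guarantee yields a test with both errors at most $\delta$.

Let $\psi_i=3\cdot\ind\{a_i=z\}-1\in\{-1,2\}$. The density of the answers with respect to the uniform law is
\[
f_s(a)=\frac13\sum_z\prod_i(1+s_i\psi_i)\ \ge\ \frac12(1-t)^2\ \ge\ \frac14 .
\]
The terms linear in $s$ vanish when summed over $z$. The products $s_1s_2$ and $s_1s_3$ are the same for both vectors. Since $\theta-1\le18\varepsilon$ and $\theta^2-1\le54\varepsilon$, the two remaining terms give
\[
|f_{s'}-f_s|\le4(\theta^2-1)t^2+8\cdot\frac{(\theta-1)t^2}{2}\le288\,\varepsilon t^2=1296\,\gamma\varepsilon .
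\]
Hence $\KL(P'\|P)\le\chi^2(P'\|P)\le4(1296\,\gamma\varepsilon)^2=(2592\,\gamma\varepsilon)^2$. Inequality \eqref{eq:bh} finishes the proof. \qed

\paragraph{Proposition~\ref{prop:near}.}
In the first model, option $1$ is true and errors are uniform. Slot $i$ has the law
\[
P_i=\Big(\frac12+t_i,\ \frac14-\frac{t_i}2,\ \frac14-\frac{t_i}2\Big).
\]
In the second, the truth is option $2$ or option $3$ with equal probability. The distribution $D_q$ puts mass $\frac23$ on option $1$ and $\frac13$ on the remaining wrong option, so $m_2=\frac59$. Let $u=(0,-1,1)$. With $\pi_i'=\frac14-\frac32t_i$, slot $i$ has the law $P_i+t_iu$ when option $2$ is true, and $P_i-t_iu$ when option $3$ is true.

Put $X_i=t_iu(a_i)/P_i(a_i)$. Under $P$ these variables are independent and centred, with variances $v_i=2t_i^2/(\frac14-\frac{t_i}2)\le12t_i^2$. The likelihood ratio is
\[
\frac{dP'}{dP}=\frac12\prod_i(1+X_i)+\frac12\prod_i(1-X_i)=\sum_{|T|\text{ even}}\ \prod_{i\in T}X_i .
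\]
The summands are orthogonal under $P$. With $V=\sum_iv_i$, this gives
\[
1+\chi^2(P'\|P)=\sum_{|T|\text{ even}}\ \prod_{i\in T}v_i\le\cosh V .
\]
Hence $\KL(P'\|P)\le\log\cosh V\le V^2/2\le72\|t\|_2^4$, and \eqref{eq:bh} gives the bound on $M$. Relabelling the options at random on each question makes the true answer uniform in both models, and cannot increase the divergence. \qed

\end{document}
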